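# Optimal variance reduction for normalization methods that preserve separated mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantile normalization averages $m$ distributions and divides their Wasserstein variance by $m$, but it does not preserve mixtures whose weights vary. We ask how much variance reduction is possible when the inputs have $k\ge2$ components and the output may have only $K\ge k$. The input components lie in known, equally spaced windows narrower than a fifth of their spacing, and the output components obey the same width bound. Among methods that minimize the barycenter criterion up to a fixed, sufficiently large factor, the best worst-case variance factor has order $m^{-\beta}$. Here $\beta=k/(3k-K)$ for $k\le K\le2k$, except that $\beta=(2k-1)/(4k-4)$ for $K=k+1$, and $\beta=1$ for $K\ge 2k$. Methods that select one input, such as manifold normalization, give no reduction in the worst case.

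*Keywords:* Finite mixtures; Manifold normalization; Quantile normalization; Variance reduction; Wasserstein barycenter

## 1. Introduction

A microarray experiment produces one intensity distribution per array, and these distributions differ for technical reasons. Normalization replaces them by a common template. The standard choice is the quantile normalization of Bolstad et al. [4], which averages the $m$ quantile functions. Gallón, Loubes and Maza [8] identified this template with a Wasserstein barycenter [1] and studied its large sample behavior. They also observed that it loses the shape of the arrays when these are mixtures with varying weights. Their remedy, the manifold normalization, returns the observed array that is most central for an estimated geodesic distance (see also [6]).

The two methods are opposite extremes. The first divides the variance by $m$, but may turn $k$ components into $m(k-1)+1$. The second keeps $k$ components, but does not average. This suggests a question: *how much variance can be removed by a method whose template has at most $K$ components?*

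Several neighboring questions have been studied. Risk bounds for the unconstrained barycenter on the line are given in [3], and Zobel and Munk [19] determine shape constraints that it preserves. Exact barycenters of discrete measures [2] and of Gaussian mixtures [5] come with bounds on the number of components that grow with $m$. Portales et al. [16] constrain the number of atoms, but bound the excess barycenter cost when fixed input measures are sampled. Kovalev [10] studies the existence of Lipschitz means on metric spaces. It is also well known that an error $m^{-1/2}$ in mixture weights produces a squared Wasserstein error of the same order (see, for example, [18]). To our knowledge, these works do not determine what a given number of additional components can achieve.

We answer the question for mixtures with separated components in known windows, and for methods that approximately minimize the barycenter criterion. With $e=\min(K-k,k)$ additional components, the optimal worst-case variance factor has order $m^{-\beta}$, where

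$$
\beta=\frac{k}{2k-e}\quad(e\ne1),\qquad\qquad \beta=\frac{2k-1}{4k-4}\quad(e=1). \tag{1}
$$

For three components, the number used in the simulations of [8], the choices $K=3,4,5,6$ give $\beta=1/2,\ 5/8,\ 3/4,\ 1$. Every additional component improves the exponent until $K=2k$, where the rate of quantile normalization is recovered.

The upper bound adapts several geometric ideas: multiscale covers from Lipschitz extension theory [13], McShane's extension formula [14], Kuhn's triangulation [11], and folding in the spirit of Nash's corrugations [15] and Guth's snake maps [9]. The lower bound combines Le Cam's two-point argument [17] with a topological volume estimate.

Section 2 sets up the model. Section 3 constructs the normalization methods, and Section 4 shows that they are optimal. Gaussian mixtures are treated in Section 5, and Section 6 concludes. Proofs are deferred to Appendix A.

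## 2. Statistical model for mixture normalization

Fix $k\ge2$ and $0\le\delta<1/10$, and put $r=k-1$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $k$ and $\delta$. We write $Q_\mu$ for the quantile function of $\mu$, so that $W_2(\mu,\nu)=\|Q_\mu-Q_\nu\|_{L^2(0,1)}$.

An array is an element of the set $\mathcal M$ of probability measures supported on $\bigcup_{l=1}^k[l-\delta,l+\delta]$. The weights of its components are arbitrary, and so are their locations, scales and shapes within the windows. Empirical measures are allowed. Let $\mathcal C_K$ be the set of probability measures supported on a union of at most $K$ closed intervals of length $2\delta$, placed anywhere. For $\delta=0$ these are the measures with at most $K$ atoms.

A *normalization* is a Borel map $T$ from $\mathcal M^m$ to probability measures with finite variance. It *has $K$ components* if its values lie in $\mathcal C_K$.

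Let $\mu_1,\dots,\mu_m,\mu_1',\dots,\mu_m'$ be i.i.d. with law $P$ on $\mathcal M$, and put $V(P)=\mathbf E\,W_2^2(\mu_1,\mu_1')$. The *variance factor* $\eta(T)$ is the smallest number such that

$$
\mathbf E\,W_2^2\big(T(\mu_1,\dots,\mu_m),T(\mu_1',\dots,\mu_m')\big)\le\eta(T)\,V(P)\qquad\text{for every }P. \tag{2}
$$

It measures how well the template is reproduced when the experiment is repeated. The left side of (2) is at most twice the quadratic risk of $T$ for any deterministic target. Lower bounds on $\eta(T)$ therefore apply whatever $T$ is meant to estimate.

A constant map has $\eta=0$, so the template must be tied to the data. Let

$$
\mathcal F(\nu)=\frac1m\sum_{i=1}^mW_2^2(\nu,\mu_i)
$$

be the barycenter criterion. We consider two assumptions, of which the second implies the first.

**A1** (unanimity). $T(\mu,\dots,\mu)=\mu$ for all $\mu\in\mathcal M$.

**A2** ($\lambda$-centrality). $\mathcal F(T(\mu_1,\dots,\mu_m))\le\lambda\min_\nu\mathcal F(\nu)$ for every sample, where $\lambda\ge1$.

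Quantile normalization returns the minimizer $\bar\mu$ of $\mathcal F$, whose quantile function is $m^{-1}\sum_iQ_{\mu_i}$. The next proposition compares the two methods of [8].

**Proposition 1.** *Quantile normalization has $\eta=1/m$. For $\delta=0$ and generic weights, its value has $m(k-1)+1$ atoms. Any normalization that always returns one of its inputs, in particular the manifold normalization, has $\eta\ge1$.*

## 3. Normalization with a prescribed number of components

From now on $K\ge k$, $e=\min(K-k,k)$, and $\beta$ is given by (1).

**Theorem 1.** *There is $\lambda_0=\lambda_0(k)$ such that, for every $m\ge1$, some $\lambda_0$-central normalization with $K$ components satisfies $\eta(T)\le Cm^{-\beta}$.*

We now describe the method. For $\mu\in\mathcal M$, let $u_j(\mu)=\mu((-\infty,j+\tfrac12])$, $1\le j\le r$, be its cumulative weights. Then

$$
Q_\mu(v)=1+\sum_{j=1}^r\mathbf 1\{v>u_j(\mu)\}+R_\mu(v),\qquad|R_\mu|\le\delta.
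$$

Averaging over the sample gives $Q_{\bar\mu}=1+\sum_jG_j+\bar R$, where

$$
G_j(v)=\frac1m\sum_i\mathbf 1\{v>u_j(\mu_i)\},\qquad \bar R=\frac1m\sum_iR_{\mu_i}.
$$

The spurious components of $\bar\mu$ come from the many jumps of the $G_j$. With $\chi(g)=\min\{1,(3g-1)_+\}$, we summarize these functions by $r$ trimmed means and one spread:

$$
x_j=\int_0^1\big(1-\chi(G_j)\big)\,dv,\qquad s=\sum_{j=1}^r\int_0^1\min(G_j,1-G_j)^2\,dv. \tag{3}
$$

We then replace each $G_j$ by a distribution function with few jumps that depends only on $p=(x,s)$.

A unit jump can be displaced by $h$ in two ways. Sliding it costs $h$ in squared $L^2$ distance. Transferring height between two jumps at distance $s$ costs only $h^2/s$, but uses an additional component. The following proposition, on which Theorem 1 rests, shares $e$ additional components among the $r$ jumps. Write $\mathbb H=\mathbb R^r\times(0,\infty)$.

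**Proposition 2.** *Let $0<\kappa\le1$ and define*

$$
(\varepsilon,B)=\begin{cases}(1,\ 1),&e=0,\\ (\kappa,\ \kappa^{-(2k-3)}),&e=1,\\ (\kappa^e,\ \kappa^{-2(k-e)}),&2\le e<k,\\ (0,\ 1),&e=k.\end{cases}
$$

*There are distribution functions $F_1^p,\dots,F_r^p$ of finitely supported laws, indexed by $p=(x,s)\in\mathbb H$, such that:*

*(a) they have at most $r+e$ jumps in total;*

*(b) the jumps of $F_j^p$ lie in $[x_j,x_j+Cs]$;*

*(c) for $p,p'\in\mathbb H$, with $D=|p-p'|$ and $\hat s=\max(s,s')$,*

$$
\|F_j^p-F_j^{p'}\|_{L^2(\mathbb R)}^2\le C\big(\varepsilon D+BD^2/\hat s\big).
$$

For $s=0$ put $F_j^p=\mathbf 1_{[x_j,\infty)}$. The template $T$ is the image of Lebesgue measure on $(0,1)$ under

$$
\widetilde Q=1+\sum_{j=1}^rF_j^p+\bar R. \tag{4}
$$

When $K\ge2k$, the functions $F_j^p$ do not depend on $m$. Applying the construction to $\mathbf EG_j$ and $\mathbf E\bar R$ then defines a population template $\nu_P\in\mathcal C_{2k}$. The proof of Theorem 1 also gives $\mathbf E\,W_2^2(T,\nu_P)\le CV(P)/m$.

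## 4. Optimality of the variance reduction

No other method does better, even when only the weights vary.

**Theorem 2.** *Let $T$ be a normalization with $K$ components.*

*(i) Under A2, $\eta(T)\ge c_\lambda m^{-\beta}$, where $c_\lambda>0$ depends only on $k,\delta,\lambda$.*

*(ii) Under A1 alone, $\eta(T)\ge cm^{-\beta}$ if $K\le k+2$ or $K\ge2k$. In the remaining cases, $\eta(T)\ge cm^{-(K-2)/(2k-2)}$.*

*Both bounds hold even if (2) is required only for laws on mixtures $\sum_l\omega_l\rho_l$, where the $\rho_l$ are any fixed probability measures supported on $[l-\delta,l+\delta]$.*

Thus, for every fixed $\lambda\ge\lambda_0$, the optimal variance factor among $\lambda$-central methods has order $m^{-\beta}$. Among all unanimous methods, the rate $1/m$ is attainable if and only if $K\ge2k$. For $k\le3$, unanimity alone gives the exponent (1) for every $K$.

Some separation is necessary. If $\delta\ge1/4$, then $2k-1$ intervals of length $2\delta$ cover $[1-\delta,k+\delta]$, and quantile normalization itself has $2k-1$ components.

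## 5. Application to Gaussian mixtures

Consider arrays $\sum_{l=1}^k\omega_l\,\mathcal N(l,\sigma^2)$ with random weights. This is the fourth simulation case of [8], with equal variances.

For Gaussian mixtures with a common variance, the mixture Wasserstein distance of [5] is the $W_2$ distance between the mixing measures. For that distance, and for templates with at most $K$ Gaussian components of variance $\sigma^2$, Theorems 1 and 2 apply with $\delta=0$, whatever the value of $\sigma$.

For the ordinary $W_2$ distance between the densities, the lower bound persists under logarithmic separation.

**Corollary 1.** *Let $\sigma^2\le1/(5000\log m)$. Let $T$ map $m$ such arrays to a mixture of at most $K$ Gaussian laws with variances at most $\sigma^2$. Define A2 and $\eta(T)$ on this class of arrays using $W_2$. If $T$ is $\lambda$-central and $m\ge m_0(k,\lambda)$, then $\eta(T)\ge c(k,\lambda)\,m^{-\beta}$.*

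## 6. Conclusions

For separated mixtures, the failure of quantile normalization noticed in [8] reflects a trade-off that every central method faces. Keeping exactly $k$ components limits the worst-case variance factor to order $m^{-1/2}$. Doubling the number of components restores the order $1/m$, and (1) gives every intermediate rate.

These are worst-case statements, and the least favorable law may depend on $m$ and on the method. We have not optimized the constants, and the methods for $k<K<2k$ are mainly of theoretical interest. We leave open the case of unknown windows, an upper bound matching Corollary 1, and the sharpness of Theorem 2(ii) for $k+2<K<2k$.

## Appendix A

### A.1. Proof of Proposition 1

The variables $Q_{\mu_i}-Q_{\mu_i'}$ are i.i.d. and centered in $L^2(0,1)$, which gives $\eta=1/m$. If $\delta=0$ and the $mr$ numbers $u_j(\mu_i)$ are distinct points of $(0,1)$, then $Q_{\bar\mu}$ is a step function with $mr$ jumps.

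Now suppose that $T$ returns an input. Take $\mu\ne\mu'$ in $\mathcal M$, and let $P_t$ give them masses $1-t$ and $t$. The probability that $T=\mu'$ is continuous in $t$ and goes from $0$ to $1$, so it equals $1/2$ for some $t$. For that $t$, the left side of (2) is $W_2^2(\mu,\mu')/2$, while $V(P_t)=2t(1-t)W_2^2(\mu,\mu')$ is no larger. □

### A.2. Proof of Proposition 2

For $e=0$, take $F_j^p=\mathbf 1_{[x_j,\infty)}$. Assume $e\ge1$. We call $s$ the height of the point $(x,s)$. The plan is to cover $\mathbb H$ by tubes so folded that a slowly varying function on each tube can follow $x_j$.

**Step 1. A folded map.** For $z\in\mathbb R$ and $h>0$, let

$$
Z(z,h)=\sum_{q\in\mathbb Z}\big(1-|q-\log_3h|\big)_+\cos(2\pi3^{-q}z).
$$

Then $|Z|\le1$, and $Z$ is $(6\pi/h)$-Lipschitz in $z$ and $2$-Lipschitz in $\log h$. With $q=\lfloor\log_3h\rfloor+1$, we have $Z=1$ on $3^q\mathbb Z$ and $Z=-1$ on $3^q(\mathbb Z+\frac12)$. Hence $Z(\cdot,h)$ takes both values $\pm1$ on every closed interval of length $3h$.

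Define $N$, $\theta$ and $y^{(0)}:\mathbb H\to\mathbb R^e$ as follows.

- If $e=1$, let $N=k-2$, $\theta=\kappa$ and $y^{(0)}=Z(x_r,\theta s)$.
- If $e\ge2$, let $N=k-e$, $\theta=1$ and $y^{(0)}=(\log s,Z(x_{N+1},s),\dots,Z(x_r,s))$.

Put $\tau_i=10^{-i-1}$. For $1\le i\le N$, set

$$
\begin{aligned}
y_1^{(i)}&=y_1^{(i-1)}+\tau_i\,Z(x_i,\theta\kappa^is),\\
y_l^{(i)}&=y_l^{(i-1)}+\tau_i\cos\big(y_{l-1}^{(i-1)}/\kappa\big),\qquad2\le l\le e.
\end{aligned}
$$

By induction, the local Lipschitz constant of $y^{(i)}$ at $(x,s)$ is at most

$$
C\theta^{-1}\kappa^{-i}/s. \tag{A.1}
$$

Write $\Lambda=\theta^{-1}\kappa^{-N}$. Then $B=\theta\Lambda^2$ and $\theta\Lambda\ge1$.

**Lemma 1.** *Let $\gamma$ be a path in $\mathbb H$ of finite Euclidean length $L$, from $(x^0,s_0)$ to $(x^1,s_1)$. If every coordinate of $y^{(N)}$ has oscillation at most $\tau_{N+1}$ on $\gamma$, then*

$$
|x^1-x^0|_\infty\le C_0(\theta s_0+\varepsilon L),
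$$

*where $C_0$ depends only on $k$.*

*Proof.* If $N\ge1$, then $\varepsilon=\kappa^e$, and the claim is trivial for $\kappa>\tau_N/(4\pi)$. We exclude that case. Since $\operatorname{osc}y_l^{(i-1)}\le\operatorname{osc}y_l^{(i)}+2\tau_i$, downward induction gives

$$
\operatorname{osc}_\gamma y_l^{(i)}\le0.3\,\tau_i,\qquad0\le i\le N. \tag{A.2}
$$

Suppose first that $|\log(s/s_0)|\le0.1$ along $\gamma$. This is automatic for $e\ge2$, by (A.2) with $i=0$. For any $a>0$, whenever $x_j$ sweeps an interval of length $3as_0$, the function $Z(x_j,as)$ then varies by at least $1.6$.

For $j>N$, the function $Z(x_j,\theta s)$ is a coordinate of $y^{(0)}$. So (A.2) forces $|x_j^1-x_j^0|\le3\theta s_0$.

Now fix $1\le i\le N$. Call a subpath an *$l$-swing* if $y_l^{(i-1)}$ has oscillation at least $\tau_i$ on it. We use three observations.

1. A subpath on which $x_i$ sweeps an interval of length $3\theta\kappa^is_0$ is a $1$-swing. Indeed, $\tau_iZ(x_i,\theta\kappa^is)$ varies there by at least $1.6\tau_i$, and $y_1^{(i)}$ by at most $0.3\tau_i$.
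2. For $2\le l\le e$, an $(l-1)$-swing contains at least $\lfloor\tau_i/(2\pi\kappa)\rfloor\ge c/\kappa$ non-overlapping subpaths on which $\cos(y_{l-1}^{(i-1)}/\kappa)$ takes both values $\pm1$. By (A.2), each of them is an $l$-swing.
3. By (A.1), an $e$-swing has length at least $c\,\theta\kappa^{i-1}s_0$.

Together they give

$$
L\ge c\left\lfloor\frac{|x_i^1-x_i^0|}{3\theta\kappa^is_0}\right\rfloor\kappa^{-(e-1)}\,\theta\kappa^{i-1}s_0.
$$

Hence $|x_i^1-x_i^0|\le3\theta s_0+C\kappa^eL$, as required.

It remains to remove the restriction on the height when $e=1$. Cut $\gamma$ each time $\log s$ has moved by $0.1$ since the previous cut. The initial height of every piece after the first is at most $C$ times the length of the preceding piece. The initial heights therefore sum to at most $s_0+CL$. Add the bounds for the pieces and use $\theta=\varepsilon$. □

**Step 2. Slowly varying jump positions.** Let $Y=4y^{(N)}/\tau_{N+1}$. For $\alpha\in\mathbb Z^e$, define the tube $U_\alpha=\{p:|Y(p)-\alpha|_\infty<2\}$. For $p=(x,s)\in U_\alpha$, put

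$$
a_{j,\alpha}(p)=\inf\big\{x_j^0+C_0\theta s_0+C_0\varepsilon L\big\},
$$

where the infimum runs over all $(x^0,s_0)\in U_\alpha$ and all paths in $U_\alpha$, of finite length $L$, from $(x^0,s_0)$ to $p$. Lemma 1 and the constant path give

$$
x_j\le a_{j,\alpha}(p)\le x_j+C_0\theta s. \tag{A.3}
$$

If the segment $[p,p']$ lies in $U_\alpha$, concatenating paths gives

$$
|a_{j,\alpha}(p)-a_{j,\alpha}(p')|\le C_0\varepsilon|p-p'|. \tag{A.4}
$$

**Step 3. Jump heights.** For $1\le j\le r$, let

$$
g_j(z)=\lfloor z\rfloor+\min\big\{1,\ (r(z-\lfloor z\rfloor)-j+1)_+\big\}.
$$

This function is $r$-Lipschitz. It is an integer unless $z-\lfloor z\rfloor\in((j-1)/r,j/r)$, so for each $z$ at most one of the $g_j(z)$ is not an integer.

Let $\xi$ be uniform on $[0,1)$, and define the random index

$$
\alpha_j(p)=\big(\lfloor g_j(Y_l(p))+\xi\rfloor\big)_{1\le l\le e}.
$$

Then $|\alpha_j(p)-Y(p)|_\infty\le1$, and

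$$
\Pr\{\alpha_j(p)\ne\alpha_j(p')\}\le r\,|Y(p)-Y(p')|_1. \tag{A.5}
$$

Let $F_j^p$ be the distribution function of $a_{j,\alpha_j(p)}(p)$. As $\xi$ varies, $\alpha_j(p)$ takes at most $1+\#\{l:g_j(Y_l(p))\notin\mathbb Z\}$ values. Summing over $j$ proves (a), and (A.3) proves (b).

**Step 4. Proof of (c).** Suppose first that $D\le c_1\hat s/\Lambda$. By (A.1), we can choose the constant $c_1\le1/2$ so that every coordinate of $Y$ has oscillation less than $1$ on $[p,p']$. This segment then lies in $U_{\alpha_j(p)}$ for every $\xi$.

Let $\widetilde F$ be the distribution function of $a_{j,\alpha_j(p)}(p')$. By (A.4),

$$
\|F_j^p-\widetilde F\|_2^2\le\|F_j^p-\widetilde F\|_1\le C_0\varepsilon D.
$$

By (A.1) and (A.5), $|\widetilde F-F_j^{p'}|\le C\Lambda D/\hat s$. By (A.3), this difference vanishes outside an interval of length $C_0\theta\hat s$. Its squared $L^2$ norm is therefore at most $C\theta\Lambda^2D^2/\hat s$, and (c) follows.

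If instead $D>c_1\hat s/\Lambda$, then (A.3) and $\theta\Lambda\ge1$ give

$$
\|F_j^p-F_j^{p'}\|_2^2\le D+C_0\theta\hat s\le C\theta\Lambda^2D^2/\hat s.\qquad\square
$$

### A.3. Proof of Theorem 1

All constants in this proof depend only on $k$.

**Number of components.** By (a), the function $1+\sum_jF_j^p$ takes at most $k+e\le K$ values. Since $|\bar R|\le\delta$, we have $T\in\mathcal C_K$.

**Centrality.** Let $S_\mu=Q_\mu-R_\mu$, which is integer valued. Pointwise, $|S_\mu-S_{\mu'}|\le2|Q_\mu-Q_{\mu'}|$. Hence

$$
|u(\mu)-u(\mu')|_1=\int_0^1|S_\mu-S_{\mu'}|\le4W_2^2(\mu,\mu'),\qquad\|R_\mu-R_{\mu'}\|_2\le3W_2(\mu,\mu'). \tag{A.6}
$$

It follows that

$$
s\le\sum_j\int_0^1G_j(1-G_j)=\frac1{2m^2}\sum_{i,i'}|u(\mu_i)-u(\mu_{i'})|_1\le4\mathcal F(\bar\mu),\qquad\mathbf Es\le2V(P). \tag{A.7}
$$

Choose $x_j^*\in[0,1]$ such that $\{G_j\ge1/2\}=(x_j^*,1)$ up to a null set. By (3),

$$
\|G_j-\mathbf 1_{(x_j^*,1)}\|_2^2\le s,\qquad|x_j-x_j^*|\le\big|\{1/3<G_j<2/3\}\big|\le9s.
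$$

With (b), this yields $W_2^2(T,\bar\mu)\le\|\widetilde Q-Q_{\bar\mu}\|_2^2\le Cs$. Since $\mathcal F(T)=\mathcal F(\bar\mu)+W_2^2(T,\bar\mu)$, (A.7) proves A2.

**Variance.** Mark the quantities of a second sample by primes, and put $\Delta^2=\sum_j\|G_j-G_j'\|_2^2$. The triangle inequality gives $|\sqrt s-\sqrt{s'}|\le\Delta$. If $\chi(g)\ne\chi(g')$, some point between $g$ and $g'$ lies in $[1/3,2/3]$. Thus, for all $g,g'\in[0,1]$,

$$
|\chi(g)-\chi(g')|\le9|g-g'|\big(\min(g,1-g)+|g-g'|\big).
$$

By Cauchy–Schwarz, $D=|p-p'|\le C(\sqrt{\hat s}\,\Delta+\Delta^2)$.

If $\Delta^2<\hat s$, both heights are positive and $D\le C\sqrt{\hat s}\,\Delta$, so we apply (c). If $\Delta^2\ge\hat s$, then (b) gives $\|F_j^p-F_j^{p'}\|_2^2\le D+C\hat s\le C\Delta^2$. In both cases,

$$
W_2^2(T,T')\le C\big(\varepsilon\sqrt{\hat s}\,\Delta+B\Delta^2+\|\bar R-\bar R'\|_2^2\big).
$$

In particular $T$ is continuous, hence Borel.

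By independence and (A.6), both $\mathbf E\Delta^2$ and $\mathbf E\|\bar R-\bar R'\|_2^2$ are at most $CV(P)/m$. Using (A.7) and Cauchy–Schwarz, we obtain

$$
\eta(T)\le C\big(\varepsilon m^{-1/2}+Bm^{-1}\big).
$$

This proves the theorem for $e=0$ and $e=k$. For $e=1$ take $\kappa=m^{-1/(4k-4)}$, and for $2\le e<k$ take $\kappa=m^{-1/(4k-2e)}$. Both terms then equal $m^{-\beta}$. □

### A.4. Proof of Theorem 2

We use three standard facts.

- The total variation distance between $m$-fold products is at most $\sqrt m$ times the $L^2$ distance between the square roots of the one-sample densities [17].
- Let $\Phi$ be a continuous map from a box in $\mathbb R^k$ to $\mathbb R^k$. If, for every $j$, $\Phi_j\le z_j$ on the lower $j$th face and $\Phi_j\ge z_j$ on the upper one, then $\Phi$ takes the value $z$ (Poincaré–Miranda [12]).
- For a Lipschitz map $\Phi$ on such a box $\Omega$ and a Borel function $g\ge0$, we have $\int_{\Phi(\Omega)}g\le\int_\Omega(g\circ\Phi)\,|\det D\Phi|$ (area formula [7]).

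Let $\eta>0$ be any number for which (2) holds on the laws used below, and put

$$
A=\eta m,\qquad\varepsilon=\eta\sqrt m.
$$

All the claimed exponents are at least $1/2$, so we may assume $\varepsilon\le1$.

**Step 1. Typical outputs.** By (2) and Fubini's theorem, each law $P$ admits a value $\nu(P)$ of $T$ with $\mathbf E_PW_2^2(T,\nu(P))\le\eta V(P)$. It can be taken on a sample from any given set of full probability. By Markov's inequality, the event $\{W_2^2(T,\nu(P))\le5\eta V(P)\}$ has probability at least $4/5$. If $P^{\otimes m}$ and $P'^{\otimes m}$ are within total variation $1/2$, the two corresponding events intersect. Therefore

$$
W_2^2(\nu(P),\nu(P'))\le10\eta\big(V(P)+V(P')\big). \tag{A.8}
$$

Write $X(a)=\{x\in\mathbb R^r:|x_j-j/k|\le a\text{ for all }j\}$. For $u\in X(1/(4k))$, let

$$
\mu[u]=\sum_{l=1}^k(u_l-u_{l-1})\rho_l,\qquad u_0=0,\quad u_k=1.
$$

Its weights are at least $1/(2k)$. Leaving the common mass in place shows that $W_2^2(\mu[u],\mu[u'])\le C|u-u'|$.

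For $p=(x,s)$ with $x\in X(1/(8k))$ and $0<s\le1/(8k)$, let $P_p$ be the law of $\mu[x+s\zeta]$. Here the coordinates of $\zeta$ are i.i.d. with density $\cos^2(\pi z/2)$ on $[-1,1]$. Then $V(P_p)\le Cs$. Put $\nu_p=\nu(P_p)$.

Let $d_{\mathbb H}$ be the hyperbolic distance on $\mathbb H$, with length element $|dp|/s$. The square root of the density of $\zeta$ is Lipschitz and compactly supported. So the square root of the density of $x+s\zeta$, viewed in $L^2$, is a $C$-Lipschitz function of $p$ for $d_{\mathbb H}$. By (A.8), there is $\varrho=c/\sqrt m\le1/4$ such that

$$
W_2^2(\nu_p,\nu_{p'})\le C\eta s\qquad\text{if }d_{\mathbb H}(p,p')\le4\varrho. \tag{A.9}
$$

**Step 2. Outputs stay near the inputs.** We claim that, for some $H\ge1$,

$$
W_2^2(\nu_p,\mu[x])\le Hs,\qquad H=\begin{cases}C\lambda&\text{under A2},\\ C(1+A)&\text{under A1}.\end{cases} \tag{A.10}
$$

Under A2, the sample defining $\nu_p$ satisfies $\mathcal F(\mu[x])\le Cs$. Hence $W_2^2(\nu_p,\mu[x])\le2\mathcal F(\nu_p)+2\mathcal F(\mu[x])\le C\lambda s$.

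Under A1, consider the law that gives $\mu[x]$ with probability $\cos^2t$ and a draw from $P_p$ with probability $\sin^2t$, for $0\le t\le\pi/2$. These laws have $V\le Cs$, and the square roots of their densities are $1$-Lipschitz in $t$. Apply (A.8) along $O(\sqrt m)$ equally spaced values of $t$. By unanimity, the resulting chain joins $\mu[x]$ to $\nu_p$. Its steps have length at most $C\sqrt{\eta s}$, which proves (A.10).

**Step 3. Test functions.** Put $w=(1-10\delta)/16$ and $d(z)=\operatorname{dist}(z,\mathbb Z)$. Consider the $2k$ sets

$$
\begin{aligned}
J_l&=[l-\delta-w,\ l+\delta+w],&&1\le l\le k,\\
I_j&=[j+\tfrac12-2w,\ j+\tfrac12+2w],&&1\le j\le r,\\
I_k&=\{z:3\delta+2w\le d(z)\le3\delta+5w\}.
\end{aligned}
$$

Their mutual distances exceed $2\delta$, so an interval of length $2\delta$ meets at most one of them. If $Hs<w^2/(2k)$, then (A.10) forces $\nu_p(J_l)>0$ for every $l$. Since $\nu_p\in\mathcal C_K$, it follows that

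$$
\nu_p(I_j)>0\quad\text{for at most }e\text{ indices }j\in\{1,\dots,k\}. \tag{A.11}
$$

For $j\le r$, let $f_j$ equal $1$ to the left of $j+\frac12-w$, equal $0$ to the right of $j+\frac12+w$, and be affine in between. Let $\psi=\min\{1,(d-3\delta-3w)_+/w\}$ and $f_k=\psi^2$.

If $z\notin I_j$, then $f_j$ is constant on $[z-w,z+w]$, so $|f_j(z)-f_j(z')|\le|z-z'|^2/w^2$ for all $z'$. Moreover, for all $j$, $z$ and $z'$,

$$
|f_j(z)-f_j(z')|\le C\big(\psi(z)|z-z'|+|z-z'|^2\big).
$$

For $j\le r$ this holds because $\psi=1$ on $I_j$. For $j=k$ it follows by expanding the square.

Write $b_j(\nu)=\int f_j\,d\nu$ and $W=W_2(\nu,\nu')$. Integrating against an optimal coupling gives

$$
|b_j(\nu)-b_j(\nu')|\le\begin{cases}CW^2&\text{if }\nu(I_j)=0,\\ C\big(\sqrt{b_k(\nu)}\,W+W^2\big)&\text{always.}\end{cases} \tag{A.12}
$$

The measure $\mu[x]$ charges no $I_j$, and $(b_1,\dots,b_k)(\mu[x])=(x,0)$. By (A.10),

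$$
|b_j(\nu_p)-x_j|\le CHs\quad(j\le r),\qquad0\le b_k(\nu_p)\le CHs. \tag{A.13}
$$

**Step 4. A map with small Jacobian.** Let $\Omega=X(1/(8k))\times[s_0,s_1]$. Here $s_1=c/H$, with $c$ small enough for (A.11) to hold on $\Omega$, and $s_0\in(0,s_1)$ is chosen below.

Take a maximal $\varrho$-separated set $\{p_a\}$ in $(\Omega,d_{\mathbb H})$. Normalize the functions $(2\varrho-d_{\mathbb H}(\cdot,p_a))_+$ to a partition of unity $\{\phi_a\}$ on $\Omega$. Before normalization their sum is at least $\varrho$, and at most $C$ of them are nonzero at any point. Hence $\sum_a|\nabla\phi_a|\le C\sqrt m/s$ almost everywhere.

Define the Lipschitz map $\Phi:\Omega\to\mathbb R^k$ by

$$
\Phi_j=\sum_a\phi_a\,b_j(\nu_{p_a})\quad(j\le r),\qquad\Phi_k=\varepsilon s+\sum_a\phi_a\,b_k(\nu_{p_a}).
$$

By (A.13), there is a constant $C_1\ge2$ such that

$$
|\Phi_j-x_j|\le C_1Hs\quad(j\le r),\qquad\varepsilon s\le\Phi_k\le C_1Hs. \tag{A.14}
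$$

At a point $p$, let $\nu^*$ minimize $b_k$ among the $\nu_{p_a}$ with $\phi_a(p)>0$. Then $b_k(\nu^*)\le\Phi_k(p)$. Since $\sum_a\nabla\phi_a=0$, we may subtract $b_j(\nu^*)$ from each coefficient when differentiating $\Phi_j$. By (A.9) and (A.12), almost everywhere,

$$
|\nabla\Phi_j|\le C\big(\sqrt{A\Phi_k/s}+\varepsilon\big)\le C\sqrt{A\Phi_k/s},
$$

where we used $\varepsilon^2\le A\varepsilon\le A\Phi_k/s$. When $\nu^*(I_j)=0$, the first case of (A.12) improves this to $|\nabla\Phi_j|\le C\varepsilon$. By (A.11), that happens for at least $k-e$ indices. Hadamard's inequality now gives

$$
|\det D\Phi|\le C\,(A\Phi_k/s)^{e/2}\,\varepsilon^{k-e}. \tag{A.15}
$$

**Step 5. Comparison of volumes.** Decrease the constant in $s_1$ so that $C_1Hs_1\le1/(16k)$, and take $s_0=s_1(\varepsilon/(C_1H))^2$. By (A.14) and the Poincaré–Miranda theorem,

$$
\Phi(\Omega)\supset X(1/(16k))\times[C_1Hs_0,\ \varepsilon s_1].
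$$

Apply the area formula with $g(z)=1/z_k$. By (A.15),

$$
c\log\frac{s_1}{s_0}\le\int_\Omega\frac{|\det D\Phi|}{\Phi_k}\le CA^{e/2}\varepsilon^{k-e}\int_\Omega\Big(\frac{\Phi_k}{s}\Big)^{e/2-1}\frac{dx\,ds}{s}.
$$

Since $\varepsilon\le\Phi_k/s\le C_1H$, we conclude that

$$
1\le CA^{e/2}\varepsilon^{k-e}\max\{\varepsilon^{e/2-1},H^{e/2-1}\}. \tag{A.16}
$$

It remains to substitute $A=\eta m$ and $\varepsilon=\eta\sqrt m$.

- If $e=0$, (A.16) gives $\varepsilon^{k-1}\ge c$, so $\eta\ge cm^{-1/2}$.
- If $e=1$, it gives $\eta^{k-1}m^{(2k-1)/4}\ge c$, so $\eta\ge cm^{-(2k-1)/(4k-4)}$.
- If $e\ge2$, it gives $\eta^{k-e/2}m^{k/2}\ge cH^{1-e/2}$. Under A2 this is $\eta\ge c_\lambda m^{-k/(2k-e)}$.

This proves (i). For $e\le2$ the bounds do not involve $H$, so they also prove (ii) in that range.

Finally, let $e\ge3$ and assume only A1. If $A\le1$, then $H\le C$ and $\eta\ge cm^{-\beta}$. If $A>1$, then (A.16) gives $A^{e-1}\varepsilon^{k-e}\ge c$, that is,

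$$
\eta\ge c\,m^{-(k+e-2)/(2k-2)}.
$$

This last exponent is at least $\beta$, because

$$
(k+e-2)(2k-e)-k(2k-2)=(e-2)(k-e)\ge0.
$$

So the last bound holds in both cases. Its exponent is $1$ for $e=k$ and $(K-2)/(2k-2)$ for $e<k$, which completes the proof of (ii). □

### A.5. Proof of Corollary 1

Follow the preceding proof with $\rho_l=\mathcal N(l,\sigma^2)$, $\delta=1/20$ and $\eta=\max\{\eta(T),m^{-2}\}$. Steps 1 and 2 do not use compact supports.

Clip each Gaussian component of $\nu_p$ and of $\mu[x]$ at distance $\delta$ from its mean. The resulting measures belong to $\mathcal C_K$ and $\mathcal M$, respectively. For a standard Gaussian variable $\Gamma$, the squared $W_2$ cost of clipping is at most

$$
\mathbf E(\sigma|\Gamma|-\delta)_+^2\le\sigma^2\exp\big(-\delta^2/(2\sigma^2)\big)\le m^{-6}.
$$

On $\Omega$ we have $s\ge s_0\ge c_\lambda\varepsilon^2\ge c_\lambda m^{-3}$. Hence $m^{-6}\le\eta s\le s$ for large $m$. So (A.9) and (A.10) hold on $\Omega$ for the clipped measures, once their constants are multiplied by an absolute factor.

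Steps 3–5 then give $\max\{\eta(T),m^{-2}\}\ge c_\lambda m^{-\beta}$. Since $\beta\le1$, the claim follows for large $m$. □

## References

[1] M. Agueh, G. Carlier, Barycenters in the Wasserstein space, SIAM J. Math. Anal. 43 (2011) 904–924.

[2] E. Anderes, S. Borgwardt, J. Miller, Discrete Wasserstein barycenters: optimal transport for discrete data, Math. Methods Oper. Res. 84 (2016) 389–409.

[3] J. Bigot, R. Gouet, T. Klein, A. López, Upper and lower risk bounds for estimating the Wasserstein barycenter of random measures on the real line, Electron. J. Stat. 12 (2018) 2253–2289.

[4] B.M. Bolstad, R.A. Irizarry, M. Åstrand, T.P. Speed, A comparison of normalization methods for high density oligonucleotide array data based on variance and bias, Bioinformatics 19 (2003) 185–193.

[5] J. Delon, A. Desolneux, A Wasserstein-type distance in the space of Gaussian mixture models, SIAM J. Imaging Sci. 13 (2020) 936–970.

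[6] C. Dimeglio, S. Gallón, J.-M. Loubes, E. Maza, A robust algorithm for template curve estimation based on manifold embedding, Comput. Statist. Data Anal. 70 (2014) 373–386.

[7] L.C. Evans, R.F. Gariepy, Measure Theory and Fine Properties of Functions, CRC Press, Boca Raton, 1992.

[8] S. Gallón, J.-M. Loubes, E. Maza, Statistical properties of the quantile normalization method for density curve alignment, Math. Biosci. 242 (2013) 129–142.

[9] L. Guth, Area-Contracting Maps Between Rectangles, Ph.D. thesis, MIT, 2005.

[10] L.V. Kovalev, Lipschitz means and mixers on metric spaces, arXiv:2208.03818 (2022).

[11] H.W. Kuhn, Some combinatorial lemmas in topology, IBM J. Res. Develop. 4 (1960) 518–524.

[12] W. Kulpa, The Poincaré–Miranda theorem, Amer. Math. Monthly 104 (1997) 545–550.

[13] U. Lang, T. Schlichenmaier, Nagata dimension, quasisymmetric embeddings, and Lipschitz extensions, Int. Math. Res. Not. (2005) 3625–3655.

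[14] E.J. McShane, Extension of range of functions, Bull. Amer. Math. Soc. 40 (1934) 837–842.

[15] J. Nash, $C^1$ isometric imbeddings, Ann. of Math. 60 (1954) 383–396.

[16] L. Portales, E. Pauwels, E. Cazelles, Sample complexity of optimal transport barycenters with discrete support, arXiv:2505.21274 (2025).

[17] A.B. Tsybakov, Introduction to Nonparametric Estimation, Springer, New York, 2009.

[18] Y. Zhang, S. Volgushev, Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures, arXiv:2604.12087 (2026).

[19] M. Zobel, A. Munk, Structure preservation of 2-Wasserstein barycenters on the real line with applications to log-concave distributions, arXiv:2611.30633 (2026).
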